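# The least number of complementarity constraints in a regular reformulation of a nonlinear bilevel programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky and Ashry replace a nonlinear bilevel programming (NBLP) problem by a smooth problem without complementarity constraints. We determine how many of these constraints can really be removed. We assume a smooth convex lower level with positive definite Hessian and independent active constraints, a KKT system satisfying MPCC-LICQ, and leader decisions in an open convex set. A reformulation may use arbitrary $C^2$ constraints and locally bounded auxiliary variables. It must satisfy MPCC-MFCQ and create no new stationary points, whatever the upper-level objective.

For C-stationarity, the least number of complementarity pairs is the chromatic number of the intersection graph of the kinks of the follower's response. For B- and M-stationarity, it is the largest number of lower-level constraints that are biactive at one point. Both minima are attained with MPCC-LICQ and with the same local minimizers. With two leader variables and $m\ge2$ lower-level constraints, the two numbers can be $m$ and $2$.

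**Keywords:** nonlinear bilevel programming; complementarity constraints; constraint qualification; extended formulation; lower bound; chromatic number

**Mathematics Subject Classification:** 90C33, 90C30, 90C31, 05C15

## 1. Introduction

Bilevel programs are usually solved through a single-level reformulation. Consider the NBLP problem

$$\min_{t,y}\ f_u(t,y)\quad s.t.\quad t\in D,\quad y\in\arg\min_{y'}\{f_l(t,y'):\ g_l(t,y')\le 0\},\tag{1.1}$$

where $D\subseteq\mathbb R^{n_1}$ is nonempty, open and convex, $y\in\mathbb R^{n_2}$, and $g_l$ has $m$ components. If there are upper-level inequalities, one may take for $D$ any region of this kind where they are inactive. The lower bounds below then apply to the whole problem by restriction.

Put $x=(t,y,\mu)$ and $s=-g_l(t,y)$. The Karush-Kuhn-Tucker (KKT) conditions of the lower level are

$$F(x):=\nabla_yf_l(t,y)+\nabla_yg_l(t,y)\mu=0,\qquad 0\le\mu\perp s\ge0.\tag{1.2}$$

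They turn (1.1) into a mathematical program with complementarity constraints (MPCC) having $m$ pairs. As an ordinary nonlinear program, it violates the Mangasarian-Fromovitz constraint qualification (MFCQ) at every feasible point [18, 21].

To obtain a problem suited to their interior-point trust-region method, El-Sobky and Ashry [4] omit both $\mu\ge0$ and $\mu\perp s$, and describe the result as equivalent to the bilevel problem. In general it is only a relaxation, as Section 4 shows on one of their test problems. Their step nevertheless raises a natural question. *If any smooth constraints and any auxiliary variables are allowed, how few complementarity pairs can a regular, equivalent reformulation have?*

We answer this when the lower level is smooth and convex, has a positive definite Hessian and satisfies the linear independence constraint qualification (LICQ), and when (1.2) satisfies MPCC-LICQ. The solution set $\Sigma$ of (1.2) then has one point $x(t)=(t,y(t),\mu(t))$ over each $t\in D$. Define

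$$I(t)=\{i:\ \mu_i(t)=s_i(t,y(t))=0\},\qquad K_i=\{t\in D:\ i\in I(t)\},\qquad \beta=\max_{t\in D}|I(t)|.$$

A *kink* is a connected component of some $K_i$, labelled by $i$. The *kink graph* has the kinks as vertices, two of them being adjacent when they meet. Let $\chi$ be its chromatic number, with $\chi=0$ if there are no kinks. Clearly $\beta\le\chi\le m$.

Among reformulations that satisfy MPCC-MFCQ, have locally bounded auxiliary variables and serve every objective $f_u$, we prove the following.

- Exactly $\beta$ pairs are needed to avoid new B-stationary points, or new M-stationary points (Theorem 3.1). Here $\beta\le\min\{n_1,n_2\}$, however large $m$ is.
- Exactly $\chi$ pairs are needed to avoid new C-stationary points (Theorem 3.2). One can have $\chi=m$ and $\beta=2$ with two leader variables.

The second case matters because C-stationarity is what standard relaxation and interior-point methods guarantee without further hypotheses [7, 13, 19].

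Earlier negative results mostly concern particular reformulations, such as the KKT and duality-based ones [2, 21]. The closest general result is that of Levin, Kileel and Boumal [12]: a parametrization by a smooth manifold can preserve stationarity for all objectives only where the tangent cone is a linear space. This corresponds to having no pairs and no inequalities. Stein [20] removes all pairs by a smooth lifting, at the price of additional, degenerate critical points. Hatz et al. [5] use lifting to restore MPCC-LICQ while keeping the pairs. Graph parameters also govern the size of certain mixed-integer formulations [8], where stationarity plays no part. The idea that C-stationary points control changes of topology is due to Jongen, Rückmann and Shikhman [10]. To our knowledge, neither of the two minima above has been determined before.

Norms are Euclidean, "smooth" means $C^\infty$, $[k]=\{1,\dots,k\}$, and $f'$ is the derivative of a function $f$, viewed as a linear form. Section 2 defines the reformulations and describes three constructions. Section 3 proves the bounds. Section 4 evaluates them on examples, and Section 5 concludes.

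## 2. Reformulations with few complementarity pairs

### 2.1. Regular reformulations and their stationary points

A *reformulation with $k$ pairs* is a system

$$h(z)=0,\qquad g(z)\le0,\qquad 0\le G(z)\perp H(z)\ge0\tag{2.1}$$

in $z=(t,y,w)$. Here $G$ and $H$ have $k$ components, and all functions are $C^2$ on an open set $O\subseteq D\times\mathbb R^{n_2}\times\mathbb R^{n_3}$, with $n_3$ arbitrary. We require two things of its feasible set $\Omega$:

- its projection to $(t,y)$ is $\{(t,y(t)):t\in D\}$;
- $\Omega_Q=\{z\in\Omega:t\in Q\}$ is compact for every compact $Q\subset D$.

Pair $j$ is *biactive* at $z$ if $G_j(z)=H_j(z)=0$. MPCC-LICQ holds at $z$ if the components of $h,g,G,H$ that vanish at $z$ have independent gradients. MPCC-MFCQ holds if this is true for $h,G,H$, and some $\bar d$ orthogonal to those gradients has $g_r'(z)\bar d<0$ for all active $g_r$. The reformulation is *regular* if MPCC-MFCQ holds on all of $\Omega$. For $k=0$ this is the usual MFCQ.

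A point $z\in\Omega$ is *B-stationary* for $f$ if $f'(z)\ge0$ on the Bouligand tangent cone $\mathcal T_z$ of $\Omega$. Consider also multipliers satisfying

$$\nabla f+\nabla h\,\lambda+\nabla g\,\omega-\nabla G\,\gamma-\nabla H\,\nu=0,\qquad \omega\ge0,\quad\omega^Tg=0,\quad\gamma_jG_j=\nu_jH_j=0.\tag{2.2}$$

The point is *C-stationary* if they can be chosen with $\gamma_j\nu_j\ge0$ for all $j$. It is *M-stationary* if they can be chosen so that, for each $j$, either $\gamma_j\nu_j=0$ or $\gamma_j,\nu_j>0$.

Let X be B, M or C. A reformulation is *X-sound* if, for every linear $f_u(t,y)$ and every $z\in\Omega$,

$$z\text{ is X-stationary on }\Omega\ \Longrightarrow\ x(t)\text{ is X-stationary on }\Sigma.$$

It is *X-faithful* if the converse holds too. Only the gradient of $f_u$ at the point matters, so these properties extend to all $C^1$ objectives.

Let $V_z$ be the common kernel of $h'(z)$ and of the derivatives of the vanishing members of the pairs that are not biactive. We use two standard facts; see [18] and [17, 6.7 and 6.14].

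**[F1]** Under MPCC-MFCQ, B-stationarity implies M-stationarity, hence C-stationarity, and

$$\mathcal T_z=\{d\in V_z:\ g_r'd\le0\ \ (r\text{ active}),\quad 0\le G_j'd\perp H_j'd\ge0\ \ (j\text{ biactive})\}.$$

**[F2]** Under MPCC-LICQ, B-stationarity is equivalent to (2.2) with $\gamma_j,\nu_j\ge0$ for biactive $j$. M-stationarity is equivalent to $-\nabla f(z)$ being a limiting normal to $\Omega$ at $z$.

### 2.2. Sharing a pair among several constraints

Put $u_i=\mu_i-s_i$ and $v_i=\mu_i+s_i$. The condition $0\le\mu_i\perp s_i\ge0$ is equivalent to $v_i=|u_i|$. This link between pairs and absolute values is classical; see, for example, [6].

- **How to merge pairs by products**

**Construction 2.1.** Partition $[m]$ into nonempty classes $J_1,\dots,J_k$ such that the sets $K_i$ within each class are disjoint. Keep $F=0$. For each class introduce a variable $\tau_c$ and impose

$$\mu_is_i=\tau_c\ \ (i\in J_c),\qquad 0\le\prod_{i\in J_c}v_i+\prod_{i\in J_c}u_i\ \perp\ \prod_{i\in J_c}v_i-\prod_{i\in J_c}u_i\ge0.\tag{2.3}$$

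The domain $O$ is given by $v_i+v_j>0$ for distinct $i,j$ in the same class.

- **How to share pairs by cutoff functions**

The other two constructions have a common form. Let $P$ be the unit simplex of $\mathbb R^N$ and let $W\subseteq D\times\mathbb R^N$ be open. Take smooth functions $\rho_{ic},\hat\rho_{ic}:W\to[0,1]$ for $i\in[m]$ and $c\in[k]$, smooth functions $\phi_c(t,\zeta,A_1,\dots,A_{c-1})$ for $c\in[k+1]$, and a parameter $\eta\in\mathbb R^{k+1}$. In the variables $z=(x,\zeta,A,B)$, impose

$$F(x)=0,\qquad v_i=|u_i|+\sum_c\rho_{ic}\,(A_c+B_c-|u_i|)\quad(i\in[m]),\tag{2.4}$$

$$A_c-B_c=\sum_i\hat\rho_{ic}u_i+\Big(1-\sum_i\hat\rho_{ic}\Big)(\phi_c-\eta_c),\qquad0\le A_c\perp B_c\ge0\quad(c\in[k]),\tag{2.5}$$

$$\zeta\in P,\qquad\phi_{k+1}\le\eta_{k+1}.\tag{2.6}$$

The domain $O$ consists of the points with $(t,\zeta)\in W$ such that, for each $i$, either $u_i\ne0$ or $\sum_c\rho_{ic}\equiv1$ nearby. All the constraints are smooth on $O$. The cutoffs must satisfy the following condition.

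**[S]** For every $(t,\zeta)\in W$ with $\zeta\in P$ there are a set $J\supseteq I(t)$ and an injective map $\kappa:J\to[k]$ such that, on a neighbourhood of $(t,\zeta)$:

1. $\rho_{ic}\equiv\hat\rho_{ic}\equiv0$ unless $i\in J$ and $c=\kappa(i)$;
2. for $i\in J$, either $\rho_{i\kappa(i)}\equiv0$ or $\hat\rho_{i\kappa(i)}\equiv1$;
3. for $i\in I(t)$, $\rho_{i\kappa(i)}\equiv1$.

- **How to use $\chi$ pairs**

**Construction 2.2.**

**Step 1.** Colour the kink graph properly with $k=\chi$ colours. Let $K_{ic}$ be the union of the kinks with label $i$ and colour $c$. It is closed in $D$ by Lemma 3.1(a).

**Step 2.** Two of the sets $K_{ic}$ that share exactly one index are disjoint. Choose open neighbourhoods $U_{ic}$ with the same property.

**Step 3.** Choose $\rho_{ic}(t)$ and $\hat\rho_{ic}(t)$ supported in $U_{ic}$, with $\rho_{ic}=1$ near $K_{ic}$ and $\hat\rho_{ic}=1$ near the support of $\rho_{ic}$.

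**Step 4.** Take $N=1$, $W=D\times\mathbb R$, all $\phi_c=0$, and $\eta_{k+1}>0$.

Condition [S] holds with $\kappa(i)=c$ whenever $t\in U_{ic}$.

- **How to use $\beta$ pairs**

Now the assignment of pairs to constraints becomes a variable. The vector $\zeta$ is a probability distribution on all assignments, and a concave penalty $\Psi$ forces a conflict-free choice for the constraints that are near their kinks. Critical points of $\Psi$ would create new stationary points. We remove them by taking the minimum of $\Psi$ and a shifted copy. This minimum is computed by whichever pairs are idle.

**Construction 2.3.** Let $k=\beta\ge1$.

**Step 1.** Any $k+1$ of the closed sets $K_i$ have empty intersection, so they have open neighbourhoods with the same property. Hence we can choose smooth $\vartheta_i:D\to[0,6]$, equal to $6$ on $K_i$, with at most $k$ of them positive at any point. Fix a smooth $r:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Put

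$$\theta_i^{(l)}=r(\vartheta_i-l),\qquad l=0,\dots,5.$$

Then $\theta_i^{(l)}=1$ near the support of $\theta_i^{(l+1)}$, and $\theta_i^{(5)}=1$ near $K_i$.

**Step 2.** Index the coordinates of $\zeta$, and the vertices $e_\alpha$ of $P$, by $\alpha\in[k]^m$. Put $\delta=1/(20m^2)$ and

$$\pi_{ic}(\zeta)=\sum_{\alpha:\,\alpha_i=c}\zeta_\alpha,\qquad p_\alpha(t)=\sum_{i<j:\ \alpha_i=\alpha_j}\theta_i^{(0)}\theta_j^{(0)},$$

$$\Psi(t,\zeta)=\sum_i\theta_i^{(1)}\Big(1-\sum_c\pi_{ic}^2\Big)+\sum_\alpha p_\alpha\zeta_\alpha+\delta(1-\|\zeta\|^2).\tag{2.7}$$

The function $\Psi$ is strictly concave in $\zeta$. On $D\times P$ all its terms are nonnegative and $\Psi\le\Lambda:=m^2+1$.

**Step 3.** Fix distinct numbers $b_\alpha\in[1,2]$. Put $(\iota\zeta)_\alpha=b_\alpha\zeta_\alpha/b^T\zeta$ and $\tilde\Psi(t,\zeta)=\Psi(t,\iota\zeta)$. The map $\iota$ is a diffeomorphism of $P$. It preserves supports, fixes only the vertices, and satisfies $\zeta\le2\,\iota\zeta$. Let

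$$W=\{(t,\zeta):\ b^T\zeta>0,\ \min\{\Psi,\tilde\Psi\}<\tfrac17\}.$$

**Step 4.** Put $\rho_{ic}^{(l)}=\theta_i^{(l)}r(\pi_{ic})$ and $\rho_c^{(l)}=\sum_i\rho_{ic}^{(l)}$. Take $\rho_{ic}=\rho_{ic}^{(5)}$, $\hat\rho_{ic}=\rho_{ic}^{(4)}$, $R_0=\Psi$, and

$$R_c=R_{c-1}-(1-\rho_c^{(3)})A_c,\qquad\phi_c=R_{c-1}-\tilde\Psi-\Lambda\rho_c^{(2)}\quad(c\in[k]),\qquad\phi_{k+1}=R_k.$$

**Step 5.** Take $\eta_{k+1}\in(\frac19,\frac18)$ and $\eta_1,\dots,\eta_k\in(0,\eta_*)$, where $\eta_*$ comes from Lemma 3.7.

For later use, write $\Psi_0=\Psi$ and $\Psi_c=\tilde\Psi+\eta_c+\Lambda\rho_c^{(2)}$ for $c\in[k]$.

## 3. Lower and upper bounds

### 3.1. General assumptions

The following assumptions are in force throughout.

**[A1]** The functions $f_l$ and $g_l$ are smooth on $D\times\mathbb R^{n_2}$ and convex in $y$, and $\nabla^2_{yy}f_l$ is positive definite.

**[A2]** For every $t\in D$ the lower level has a solution $y(t)$, and LICQ with respect to $y$ holds there.

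**[A3]** System (1.2) satisfies MPCC-LICQ at every point of $\Sigma$.

Regularity at every leader decision is a real restriction; see [9]. The lower bounds show that pairs are unavoidable even in this favourable case.

### 3.2. Technical lemmas

We begin with the properties of the KKT system that will be needed.

**Lemma 3.1.** *Under A1–A3, the following hold.*

*(a) The map $t\mapsto x(t)$ is a homeomorphism of $D$ onto $\Sigma$. Each $K_i$ is closed in $D$ and locally path connected, and $\beta\le\min\{n_1,n_2\}$.*

*(b) Near each $(t_0,y(t_0))$ there are smooth functions $a_i(t,y)$ with $a_i(t,y(t))=\mu_i(t)$. If $x(t_0)$ is C-stationary for $\sum_{i\in I(t_0)}(p_ia_i+q_is_i)$, with real $p_i,q_i$, then $p_iq_i\ge0$ for all $i\in I(t_0)$.*

*(c) If $q\ne0$, the objective $q^Tt$ has no C-stationary point on $\Sigma$.*

*Proof.* (a) The solution and the multiplier are unique. Under LICQ and a positive definite Lagrangian Hessian, they depend continuously on $t$ [16]. By A3, the active constraint functions of (1.2) are part of a local coordinate system. So $\Sigma$ is locally the product of a Euclidean space and $|I(t)|$ copies of $\{(\mu_i,s_i):0\le\mu_i\perp s_i\ge0\}$. The set $K_i$ corresponds to fixing one factor at its corner, so it is locally path connected. A2 gives $|I(t)|\le n_2$. A3 gives $n_2+m+|I(t)|\le n_1+n_2+m$.

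(b) Set $a_i=0$ for the constraints that are inactive at $t_0$. Define the other $a_i$ as the least-squares solution of $F=0$ in the remaining multipliers, which is smooth by A2. Since $a_i=\mu_i$ on $\Sigma$ near $x(t_0)$, we have $a_i'=\mu_i'$ on the tangent cone, and hence on its span $V_{x(t_0)}$. On this space the forms $\mu_i',s_i'$, $i\in I(t_0)$, are independent. Restricting (2.2) to it gives $\gamma_i=p_i$ and $\nu_i=q_i$.

(c) Let $E=\nabla_yF$, which is positive definite. The $y$- and $\mu$-components of (2.2) are

$$E\lambda+\nabla_yg_l\,\nu=0,\qquad\gamma=\nabla_yg_l^T\lambda.$$

Thus $\lambda^TE\lambda+\gamma^T\nu=0$, and C-stationarity forces $\lambda=0$. Since $\nu$ is supported on the active constraints, A2 gives $\nu=0$. The $t$-component then gives $q=0$. □

The next lemma says that a sound reformulation must devote a separate pair to each biactive constraint, and cannot change that pair along a continuous motion over the kink.

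**Lemma 3.2.** *Under A1–A3, let (2.1) be regular and B-, M- or C-sound. Then there are locally constant maps $\kappa_i:\{z\in\Omega:t\in K_i\}\to[k]$ such that $\kappa_i(z)\ne\kappa_{l}(z)$ for distinct $i,l\in I(t)$.*

*Proof.* By [F1], every B-stationary point of $\Omega$ lies over a C-stationary point of $\Sigma$. Fix $z\in\Omega$ and $i\in I(t)$. Near $z$ we have $0\le a_i\perp s_i\ge0$ on $\Omega$. Therefore

$$0\le a_i'd\perp s_i'd\ge0\tag{3.1}$$

for all $d\in\mathcal T_z$. By Lemma 3.1(b), $z$ is B-stationary for neither of $\pm(a_i-s_i)$. So there are $d_1,d_2\in\mathcal T_z$ with $a_i'd_1>0$ and $s_i'd_2>0$.

Let $\bar d$ be the vector in MPCC-MFCQ. Applying (3.1) to the tangent vectors $\bar d$, $d_1+\bar d$ and $d_2+\bar d$ gives $a_i'\bar d=s_i'\bar d=0$. Consider the cone

$$\mathcal C=\{d\in V_z:\ 0\le G_j'd\perp H_j'd\ge0\text{ for all biactive }j\}.$$

Every $d\in\mathcal C$ becomes tangent after adding a large multiple of $\bar d$. Hence (3.1) holds on $\mathcal C$, and $\mathcal T_z$ spans $V_z$. In particular, the restriction of $a_i'$ to $V_z$ does not depend on the choice of $a_i$.

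The biactive forms $G_j',H_j'$ are independent on $V_z$. Since $a_i'$ and $s_i'$ are nonnegative on $\mathcal C$, each is a nonnegative combination of these forms on $V_z$, and neither combination is zero. Take vectors in $V_z$ dual to these forms. The sum of any two of them, equal or not, lies in $\mathcal C$ unless they belong to the two members of one pair. So (3.1) leaves one possibility. For a unique biactive $j$,

$$a_i'\text{ and }s_i'\text{ are positive multiples of }G_j'\text{ and }H_j'\text{ on }V_z,\text{ in some order.}\tag{3.2}$$

Define $\kappa_i(z)=j$.

Suppose $\kappa_i(z)=\kappa_l(z)$ with $l\ne i$. Then $a_i'-s_i'=pa_l'+qs_l'$ on $V_z$ for some real $p,q$. So $z$ is B-stationary for $a_i-s_i-pa_l-qs_l$, which contradicts Lemma 3.1(b).

It remains to prove local constancy. Say that $a_i'$ is matched with $G_j'$ in (3.2). The components of $h,G,H$ that vanish at $z$ have independent gradients near $z$. Choose continuous vector fields dual to these gradients, and let $d^G,d^H$ be the ones belonging to $G_j,H_j$. Then $a_i'd^G>0$ and $s_i'd^H>0$ near $z$.

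Let $\tilde z\in\Omega$ be near $z$ and lie over $K_i$. If $H_j(\tilde z)=0$, then $d^G(\tilde z)\in V_{\tilde z}$. This vector is annihilated by every form that is biactive at $\tilde z$, except possibly $G_j'$, and it is not annihilated by $a_i'$. So (3.2) at $\tilde z$ gives $\kappa_i(\tilde z)=j$. If $G_j(\tilde z)=0$, use $d^H$ and $s_i$ in the same way. □

Different points over the same $t$ may assign the pairs differently. To make one consistent choice, we construct an approximate continuous section of $\Omega$. The proof combines the usual limit argument for regularized MPCCs [7, 19] with Ehresmann's lifting of vector fields [3].

**Lemma 3.3.** *Under A1–A3, let (2.1) be regular and C-sound, and let $Q\subset D$ be compact and convex with nonempty interior. For every $\varrho>0$ there is a continuous map $\sigma(t)=(t,\xi(t))$ on $Q$ with $\operatorname{dist}(\sigma(t),\Omega_Q)<\varrho$ for all $t\in Q$.*

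*Proof.* Write $z=(t,\xi)$. Let $\mathcal N\subset O$ be a compact neighbourhood of $\Omega_Q$. For $\varepsilon>0$ put $e=(h,G_1H_1-\varepsilon,\dots,G_kH_k-\varepsilon)$ and

$$\Omega^\varepsilon=\{z\in\mathcal N:\ t\in Q,\ e=0,\ g\le0,\ G\ge0,\ H\ge0\}.$$

These sets are compact, and their limit points as $\varepsilon\to0$ lie in $\Omega_Q$. For small $\varepsilon$ they therefore lie in the interior of $\mathcal N$ and within $\varrho$ of $\Omega_Q$.

They are also nonempty. Start at a point of $\Omega$ over the interior of $Q$. Move along a curve tangent to $\bar d$, keeping the vanishing components of $h,G,H$ at zero, to reach a nearby point of $\Omega$ with $g<0$. At that point the following functions have independent gradients: $h$, both members of each biactive pair, and $G_jH_j$ for each other pair. Nearby we may thus give them the values $0$, $\sqrt\varepsilon$ and $\varepsilon$, respectively.

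We claim that, for small $\varepsilon$, the system $e=0$, $g\le0$ satisfies MFCQ on $\Omega^\varepsilon$ with respect to $\xi$ alone. Otherwise, along a sequence $\varepsilon\to0$, there are points of $\Omega^\varepsilon$ and nonzero vectors $(\lambda,\omega,\psi)$ with $\omega\ge0$, $\omega^Tg=0$ and

$$\nabla_\xi h\,\lambda+\nabla_\xi g\,\omega-\nabla_\xi G\,\gamma-\nabla_\xi H\,\nu=0,\qquad\gamma_j=\psi_jH_j,\quad\nu_j=\psi_jG_j.$$

Normalize $(\lambda,\omega,\gamma,\nu)$ to unit length and pass to a limit at some $z\in\Omega_Q$. The relations $\gamma_j\nu_j\ge0$ and $\gamma_jG_j=\nu_jH_j$ persist. In the limit both sides of the latter vanish, because $G_jH_j=0$. Thus (2.2) holds for $f=q^Tt$, where $q$ is defined by its $t$-component, and $z$ is C-stationary. Soundness and Lemma 3.1(c) give $q=0$. But nonzero multipliers for $f=0$ contradict MPCC-MFCQ. This proves the claim.

Fix such an $\varepsilon$ and a point $z_0=(t_0,\xi_0)\in\Omega^\varepsilon$. By the claim, for each $(z,d)\in\Omega^\varepsilon\times(Q-t_0)$ there is a vector $\Xi$ with

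$$e'(z)(d,\Xi)=0,\qquad g_r'(z)(d,\Xi)<0\ \text{ whenever }g_r(z)\ge0.\tag{3.3}$$

Since $e'$ is $C^1$ and its $\xi$-block has full row rank, $\Xi$ extends to a $C^1$ solution of (3.3) near $(z,d)$. The conditions are convex in $\Xi$. A partition of unity therefore gives a $C^1$ solution $\Xi(z,d)$ on a neighbourhood of $\Omega^\varepsilon\times(Q-t_0)$.

For $t\in Q$, put $d=t-t_0$ and solve $\dot z=(d,\Xi(z,d))$ from $z_0$. Up to time $1$ the first component stays in $Q$. By (3.3), the conditions $e=0$ and $g\le0$ are preserved, and $G,H$ stay positive. The solution cannot reach the boundary of $\mathcal N$, which misses $\Omega^\varepsilon$. Hence it stays in the compact set $\Omega^\varepsilon$ and exists up to time $1$. Its endpoint $\sigma(t)$ lies over $t$ and depends continuously on $t$. □

The remaining lemmas verify the constructions.

**Lemma 3.4.** *Under A1–A3, Construction 2.1 has feasible set $\Sigma\times\{0\}$, satisfies MPCC-LICQ, and is B-, M- and C-faithful.*

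*Proof.* Fix a class. By (2.3), $v_i^2=u_i^2+4\tau_c$ and $\prod v_i=|\prod u_i|$. If $\tau_c>0$, then $|v_i|>|u_i|$ for every $i$ in the class. If $\tau_c<0$, the reverse inequalities hold. Both cases contradict the product equation, so $\tau_c=0$. On $O$ at most one $v_i$ is nonpositive, and $\prod v_i\ge0$, so $v_i=|u_i|$ for all $i$. Conversely, $\Sigma\times\{0\}$ is feasible because the sets $K_i$ of a class are disjoint.

Suppose no index of the class is biactive. Then the new pair is not biactive, and the derivative of its vanishing member is a positive multiple of

$$\Big(\prod v_i^2-\prod u_i^2\Big)'=4\sum_i\Big(\prod_{j\ne i}u_j^2\Big)(\mu_is_i)'.$$

So the active derivatives in (2.3) are an invertible linear transformation of $\tau_c'$ and the $(\mu_is_i)'$.

Suppose instead that $i_0$ is biactive. Then $(\mu_{i_0}s_{i_0})'=0$, so the equations yield $\tau_c'$ and the $(\mu_is_i)'$ with $i\ne i_0$. The derivatives of the two members of the pair are positive multiples of $\mu_{i_0}'$ and $s_{i_0}'$, in some order.

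For an index $i$ that is not biactive, $(\mu_is_i)'$ is a positive multiple of the derivative of the vanishing member. In both cases the linearized system is therefore equivalent to that of (1.2) together with $\tau_c=0$. The assertions follow. □

**Lemma 3.5.** *Assume A1–A3 and [S]. The feasible points of (2.4)–(2.6) are the points with $x\in\Sigma$ and $(t,\zeta)\in W$ that satisfy (2.5) and (2.6). Near such a point, the system can be reduced, without affecting MPCC-LICQ or stationarity, to*

$$(1.2),\qquad(2.5)\text{ for }c\notin\kappa(I(t)),\qquad(2.6).\tag{3.4}$$

*For almost every $\eta$, MPCC-LICQ holds at all feasible points.*

*Proof.* Where $\rho_{ic}>0$, condition [S] and (2.5) give $A_c-B_c=u_i$, and hence $A_c+B_c=|u_i|$. So (2.4) says exactly that $x\in\Sigma$. By [S], all the points described lie in $O$.

For $i\in I(t)$ and $c=\kappa(i)$, the equations locally read $A_c+B_c=v_i$ and $A_c-B_c=u_i$. Eliminating $A_c=\mu_i$ and $B_c=s_i$ gives the $i$th pair of (1.2).

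For $i\notin I(t)$, suppose $u_i>0$; the other sign is symmetric. The $i$th equation of (2.4) reads

$$2s_i=\sum_c\rho_{ic}\big[(A_c-B_c-u_i)+2B_c\big].$$

If $\rho_{ic}$ is not locally zero, then $A_c-B_c-u_i=0$ is one of the equations, and $B_c$ is the vanishing member of a pair that is not biactive. Both have multipliers of free sign. So the equation can be replaced by $s_i=0$, which is the local form of the $i$th pair of (1.2). This gives (3.4).

Now treat $\eta$ as a variable. If a pair $c\notin\kappa(I(t))$ is biactive, then $\sum_i\hat\rho_{ic}<1$. Indeed, otherwise $0=A_c-B_c=u_i$ for an index $i$ with $\kappa(i)=c$, so $i\in I(t)$.

Associate with the active constraints in the $c$th block of (2.5) the variables $A_c,B_c$, and also $\eta_c$ if the pair is biactive. Associate $\eta_{k+1}$ with the last inequality if it is active. The resulting Jacobian is block triangular with nonsingular diagonal blocks. The constraints (1.2) and $\zeta\in P$ do not involve these variables, and their active gradients are independent. Thus MPCC-LICQ holds in $(z,\eta)$.

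For each of the finitely many active sets, the feasible $(z,\eta)$ with that active set therefore form a smooth manifold. By Sard's theorem, almost every $\eta$ is a regular value of the projections of all these manifolds to $\eta$. For such $\eta$, MPCC-LICQ holds in $z$. □

**Lemma 3.6.** *Under A1–A3, Construction 2.3 satisfies [S] and is a reformulation, for any positive $\eta_1,\dots,\eta_k$. Its feasible set is the graph of a locally Lipschitz map $(x,\zeta)\mapsto(A,B)$ over*

$$\Big\{(x,\zeta)\in\Sigma\times P:\ \min_{0\le c\le k}\Psi_c(t,\zeta)\le\eta_{k+1}\Big\}.\tag{3.5}$$

*Proof.* Let $(t,\zeta)\in W$ with $\zeta\in P$, and put $J=\{i:\theta_i^{(1)}(t)=1\}$. Choose $\hat\zeta\in\{\zeta,\iota\zeta\}$ with $\Psi(t,\hat\zeta)<\frac17$. For $i\in J$ we have

$$\max_c\pi_{ic}(\hat\zeta)\ge\sum_c\pi_{ic}(\hat\zeta)^2>\tfrac67.$$

Let $\kappa(i)$ be the maximizing index. If $\kappa(i)=\kappa(j)$ with $i\ne j$, then $\hat\zeta$ puts mass greater than $\frac57$ on assignments with $p_\alpha\ge1$. This contradicts $\Psi(t,\hat\zeta)<\frac17$, so $\kappa$ is injective.

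From $\zeta\le2\hat\zeta$ we get $1-\pi_{i\kappa(i)}(\zeta)<\frac27<\frac13$. For $i\notin J$ and $l\ge2$, $\theta_i^{(l)}$ vanishes near $t$. Hence, near $(t,\zeta)$ and for $l\ge2$,

$$\rho_{ic}^{(l)}=\theta_i^{(l)}\ \text{ if }i\in J\text{ and }c=\kappa(i),\qquad\rho_{ic}^{(l)}=0\ \text{ otherwise.}\tag{3.6}$$

This proves [S].

System (2.5) determines $A_c,B_c$ recursively, as the positive and negative parts of its right-hand side. So they are locally Lipschitz in $(x,\zeta)$. We claim that $R_c=\min\{R_{c-1},\Psi_c\}$.

If $\rho_c^{(3)}=0$, then $\rho_c^{(4)}=0$, so $A_c=\max\{R_{c-1}-\Psi_c,0\}$ and the claim holds. If $\rho_c^{(3)}>0$, then $\rho_c^{(2)}=1$, so $\Psi_c>\Lambda\ge R_{c-1}$. In this case either $\rho_c^{(3)}=1$, or else $\rho_c^{(4)}=0$ and $A_c=0$. Either way $R_c=R_{c-1}$, as claimed.

Thus $\phi_{k+1}=\min_c\Psi_c$. The inequality in (3.5) implies $(t,\zeta)\in W$, so Lemma 3.5 gives the stated feasible set. It is compact over compact subsets of $D$. Finally, for any $t$ choose $\alpha$ injective on $\{i:\vartheta_i(t)>0\}$. Then $\Psi(t,e_\alpha)=0$, so there is a feasible point over $t$. □

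Call $\zeta\in P$ *critical* for a function if its derivative at $\zeta$ is nonnegative on $P-\zeta$. The last lemma shows that critical points never obstruct the inequality in (3.5).

**Lemma 3.7.** *Under A1–A3, there is $\eta_*>0$ with the following property. Let $\eta$ be as in Step 5 of Construction 2.3, let $(t,\zeta)\in D\times P$, and suppose $\Psi_c(t,\zeta)=\min_{0\le j\le k}\Psi_j(t,\zeta)=\eta_{k+1}$. Then $\zeta$ is not critical for $\Psi_c(t,\cdot)$.*

*Proof.* Let $P_\zeta$ be the smallest face of $P$ containing $\zeta$. If $\zeta$ is critical for $\Psi(t,\cdot)$, the derivative vanishes along $P_\zeta$. By strict concavity, $\zeta$ is then the unique maximizer of $\Psi(t,\cdot)$ on $P_\zeta$.

Suppose $c\ge1$ and $\zeta$ is critical for $\Psi_c$. By (3.6), $\Psi_c-\tilde\Psi$ is locally independent of $\zeta$. So $\iota\zeta$ is critical for $\Psi$. Since $P_{\iota\zeta}=P_\zeta$, we get $\Psi_0\le\tilde\Psi<\Psi_c$ at $(t,\zeta)$, a contradiction.

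For $c=0$, note that $\Psi$ depends on $t$ only through $\vartheta$. This vector lies in the compact set $\Theta$ of points of $[0,6]^m$ with at most $k$ positive entries. Let $Z$ be the set of $(\vartheta,\zeta)\in\Theta\times P$ such that $\zeta$ is critical for $\Psi$ and $\frac19\le\Psi\le\frac18$. It is compact, and its points have two properties.

*First, $\zeta$ is not a vertex.* If $\zeta=e_\alpha$, then $p_\alpha=\Psi\in[\frac19,\frac18]$. So some $i\ne j$ satisfy $\alpha_i=\alpha_j$ and $\frac1{9m^2}\le\theta_i^{(0)}\theta_j^{(0)}\le\frac18$. We may assume $0<\theta_i^{(0)}<1$, which gives $\vartheta_i>0$ and $\theta_i^{(1)}=0$. At most $k-1$ other indices have positive $\vartheta$. Obtain $\hat\alpha$ from $\alpha$ by giving $i$ a value that none of them uses. By (2.7), the derivative of $\Psi$ along $e_{\hat\alpha}-e_\alpha$ is

$$p_{\hat\alpha}-p_\alpha+2\delta\le-\frac1{9m^2}+\frac1{10m^2}<0.$$

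This contradicts criticality.

*Second, fewer than $k$ indices have $\theta_i^{(1)}=1$.* Otherwise all the remaining indices have $\vartheta_i=0$, and every $p_\alpha$ is an integer. We have $\Psi\le\frac18$ on $P_\zeta$, so every vertex of $P_\zeta$ has $p_\alpha=0$. Any two of these vertices agree on the $k$ indices, since otherwise $\Psi\ge\frac12$ at their midpoint. Thus the first two sums in (2.7) vanish at $\zeta$. This gives $\Psi\le\delta<\frac19$, a contradiction.

By the first property, $\iota\zeta\ne\zeta$ and hence $\Psi-\tilde\Psi>0$ on $Z$. Choose $\eta_*>0$ with $\Psi-\tilde\Psi\ge\eta_*$ on $Z$.

Suppose now that $c=0$ and $\zeta$ is critical, so that $(\vartheta(t),\zeta)\in Z$. By the second property and (3.6), some $j\in[k]$ has $\rho_j^{(2)}=0$. Then $\Psi_j=\tilde\Psi+\eta_j<\Psi_0$, a contradiction. □

### 3.3. Fundamental theorems

We say that a reformulation *preserves local minimizers* if, for every continuous $f_u$, a point $z\in\Omega$ is a local minimizer exactly when $(t,y)$ is one for (1.1).

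**Theorem 3.1.** *Under A1–A3, every regular B-sound or M-sound reformulation has at least $\beta$ pairs. There is a smooth reformulation with $\beta$ pairs that satisfies MPCC-LICQ, is B- and M-faithful, and preserves local minimizers.*

*Proof.* The lower bound is Lemma 3.2 at a point with $|I(t)|=\beta$.

If $\beta=0$, the equations $F=0$ and $v_i=|u_i|$, on the set where all $u_i\ne0$, have the required properties. Otherwise take Construction 2.3, with $\eta$ also chosen as in Lemma 3.5. It satisfies MPCC-LICQ. By (3.4) and [F2], B- or M-stationarity of $x$ passes to every feasible point over $x$, since the multipliers can be extended by zeros. Local minimality passes to these points by continuity.

For the converse we prove a lifting property at each $\bar z\in\Omega$:

*There is $L$ such that, for all $z\in\Omega$ near $\bar z$ and all $\hat x\in\Sigma$ near $\bar x$, some $\hat z\in\Omega$ over $\hat x$ satisfies $\|\hat z-z\|\le L\|\hat x-x\|$.*

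By Lemma 3.6 it suffices to find $\hat\zeta$. If the inequality in (3.5) is strict at $\bar z$, take $\hat\zeta=\zeta$. Otherwise $\Psi_c(t,\zeta)\le\eta_{k+1}$ for some $c$ that attains the minimum at $\bar z$. Lemma 3.7 gives $\zeta^c\in P$ such that $\Psi_c$ has negative derivative along $\zeta^c-\bar\zeta$ at $(\bar t,\bar\zeta)$.

By continuity there are $L_0,L_1>0$ such that, throughout a neighbourhood of $(\bar t,\bar\zeta)$, we have $\|\nabla_t\Psi_c\|\le L_0$ and the derivative along $\zeta^c-\zeta$ is at most $-L_1$. Put

$$\hat\zeta=\zeta+\frac{L_0}{L_1}\|\hat x-x\|(\zeta^c-\zeta)\in P.$$

The mean value theorem gives $\Psi_c(\hat t,\hat\zeta)\le\Psi_c(t,\zeta)$. There are finitely many $c$, so the lifting property follows. With $z=\bar z$, it shows that local minimizers project to local minimizers.

Let $\bar z$ be M-stationary, and write $n=-\nabla_zf_u=(n_x,0)$. By [F2] there are $z_j\to\bar z$ in $\Omega$ and Fréchet normals $n_j\to n$ to $\Omega$ at $z_j$. For large $j$, lifting the points $\hat x\in\Sigma$ near $x_j$ gives

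$$n_x^T(\hat x-x_j)=n^T(\hat z-z_j)\le\big(L\|n-n_j\|+o(1)\big)\|\hat x-x_j\|\qquad(\hat x\to x_j).$$

So $n_x$ is an $\varepsilon_j$-normal to $\Sigma$ at $x_j$, where $\varepsilon_j=L\|n-n_j\|\to0$. Limits of such normals are limiting normals [14, Definition 1.1 and Theorem 1.6]. By [F2], $\bar x$ is M-stationary.

If $\bar z$ is B-stationary, then $n$ is itself a Fréchet normal. The same estimate with $z_j=\bar z$ and $n_j=n$ shows that $\bar x$ is B-stationary. □

**Theorem 3.2.** *Under A1–A3, every regular C-sound reformulation has at least $\chi$ pairs. There is a smooth reformulation with $\chi$ pairs that satisfies MPCC-LICQ, is B-, M- and C-faithful, and preserves local minimizers.*

*Proof.* Take a regular C-sound reformulation with $k$ pairs. A graph is $k$-colourable if all its finite subgraphs are [1], so fix a finite subgraph of the kink graph.

For each edge, select a point common to its two kinks. Kinks are path connected by Lemma 3.1(a). So each kink of the subgraph contains a nonempty compact connected set $C$ that contains its selected points. Let $Q\subset D$ be a compact convex set with nonempty interior containing all the sets $C$.

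If $C$ belongs to a kink with label $i$, Lemma 3.2 splits $\Omega_C$ into the disjoint compact sets

$$\Omega_{C,j}=\{z\in\Omega_C:\kappa_i(z)=j\},\qquad j\in[k].$$

Choose $\varrho>0$ such that, for each $C$, their open $\varrho$-neighbourhoods are disjoint.

Let $S$ range over the sets $C$ and the singletons of the selected points. Lemma 3.3, with a sufficiently small tolerance, gives a map $\sigma$ with

$$\operatorname{dist}(\sigma(t),\Omega_S)<\varrho\qquad\text{for every such }S\text{ and every }t\in S.$$

Indeed, there are finitely many $S$, and as the tolerance tends to zero, every limit of points $\sigma(t)$ with $t\in S$ lies in $\Omega_S$.

The connected set $\sigma(C)$ therefore lies in the $\varrho$-neighbourhood of exactly one $\Omega_{C,j}$. Give the corresponding kink the colour $j$.

Adjacent kinks have different labels $i$ and $l$. At their selected point $t$, choose $z\in\Omega_{\{t\}}$ with $\|z-\sigma(t)\|<\varrho$. The two colours are then $\kappa_i(z)$ and $\kappa_l(z)$, which differ by Lemma 3.2. So the colouring is proper, and $k\ge\chi$.

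For the upper bound take Construction 2.2, with $\eta$ chosen as in Lemma 3.5. Its feasible set is the graph of a continuous map on $\Sigma$. It is therefore a reformulation and preserves local minimizers.

In (3.4), the remaining variables $A_c,B_c$ occur only in their own block of (2.5). If $\lambda_c$ is the multiplier of the equation in that block, then (2.2) gives $\gamma_c=\lambda_c$ and $\nu_c=-\lambda_c$. Each of the three kinds of stationarity requires $\gamma_c\nu_c\ge0$, so $\lambda_c=0$. What remains are exactly the multiplier conditions for (1.2). Together with [F2], this proves faithfulness. □

The case $k=0$ is the one sought in [4].

**Corollary 3.1.** *Under A1–A3, a regular B-, M- or C-sound reformulation without complementarity pairs exists if and only if strict complementarity holds in the lower level for every $t\in D$. In that case the lower-level active set is constant on $D$.*

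*Proof.* Both $\beta=0$ and $\chi=0$ mean that no $u_i$ vanishes on $\Sigma$. Since $\Sigma$ is connected, each $u_i$ then has constant sign. □

## 4. Application

We evaluate the bounds on four problems. In each of them every $K_i$ is connected and (1.2) has affine data. So Construction 2.1 attains $\chi$ with explicit polynomial constraints. Assumptions A1 and A2 are immediate. In Problems 1, 3 and 4, the variable $t$ occurs in (1.2) only through $F$, and $\nabla_tF$ is nonsingular, so A3 follows from A2.

**Problem 1** (Problem 4 of [4]). Let $D=(0,\infty)^2$ and

$$f_u=\sum_{j=1}^2(t_j^2-2t_j+y_j^2),\qquad f_l=\|y-t\|^2,\qquad\tfrac12\le y_1,y_2\le\tfrac32.$$

The follower projects $t$ onto the box. The optimal value is $-1$, attained at $t=y=(\frac12,\frac12)$. In reformulation (1.3) of [4] the multipliers are free, so every $y$ in the box is feasible for every $t$. Its optimal value is $-\frac32$, attained at $t=(1,1)$, $y=(\frac12,\frac12)$.

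The kinks are the four half-lines $t_j=\frac12$ and $t_j=\frac32$, and the kink graph is a 4-cycle. Hence $\beta=\chi=2$. Exactly two of the four pairs can be removed.

**Problem 2.** Let $D=\mathbb R^2$, $m\ge2$, $\ell_i(t)=t_1+it_2+i^2$, and let the lower level be

$$\min_{y\ge0}\ \tfrac12\sum_{i=1}^m(y_i-\ell_i(t))^2.$$

Here $K_i$ is the line $\ell_i=0$. Any two of these lines meet. No three meet, because a monic quadratic in $i$ has at most two roots. A3 reduces to the independence of the vectors $(1,i)$, $i\in I(t)$, and so it holds.

Thus $\beta=2$ and $\chi=m$. Two pairs preserve B- and M-stationarity and local minimizers. Yet every regular reformulation with fewer than $m$ pairs has a new C-stationary point for some linear objective.

**Problem 3.** Let $D=\mathbb R^d$, and let the follower minimize $\frac12\|y-t\|^2$ over a simple $d$-polytope with $m$ facets, described by one inequality per facet. The points of $\Sigma$ over $K_i$ are those with $y$ in facet $i$ and $\mu_i=0$. Scaling $\mu$ to zero joins each of them to a point with $t=y$ in that facet. Hence $K_i$ is connected, and $K_i$ meets $K_j$ exactly when the two facets meet.

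So $\beta=d$, and $\chi$ is the chromatic number of the facet graph. For $d=3$ this graph is planar, and the four colour theorem [15] shows that four pairs always suffice. For $d=4$ and $m\ge5$, any two facets of the polar of a cyclic polytope meet [22], so $\chi=m$.

**Problem 4.** Given any graph $\Gamma$ on $[m]$, let

$$D=\{t\in\mathbb R^m:\ t_i+t_j<0\text{ for all distinct nonadjacent }i,j\},$$

and let the follower minimize $\frac12\|y-t\|^2$ over $y\ge0$. Then $K_i=D\cap\{t_i=0\}$ is convex. Sets with nonadjacent indices are disjoint. For any clique, the vector that is $0$ on the clique and $-1$ elsewhere lies in $D$.

So the kink graph is $\Gamma$, and $\beta$ is its clique number. Computing either minimum is therefore NP-hard [11], even for this family.

**Table 1.** Number of pairs in the KKT system, and least number in a regular sound reformulation.

| Problem | KKT system | B- or M-sound | C-sound |
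|---|---|---|---|
| 1 | 4 | 2 | 2 |
| 2 | $m$ | 2 | $m$ |
| 3, $d=3$ | $m$ | 3 | 3 or 4 |
| 3, polar of a cyclic 4-polytope | $m$ | 4 | $m$ |
| 4 | $m$ | clique number of $\Gamma$ | chromatic number of $\Gamma$ |

## 5. Concluding remarks

Under A1–A3, and over an open convex set of leader decisions, the removal of complementarity constraints proposed in [4] has exact limits. For regular reformulations:

- all pairs can be removed soundly only when strict complementarity holds throughout;
- $\beta\le\min\{n_1,n_2\}$ pairs are necessary and sufficient to preserve B- or M-stationarity;
- $\chi$ pairs are necessary and sufficient to preserve C-stationarity, and $\chi$ can equal $m$ with two leader variables.

The lower bounds concern reformulations that serve all upper-level objectives and have locally bounded auxiliary variables. They do not cover a reformulation tailored to one objective. Constructions 2.2 and 2.3 are existence results: their cutoffs depend on the location of the kinks, and the second uses a simplex with $\beta^m$ vertices. We do not know whether $\beta$ pairs can always be reached with polynomially many auxiliary variables.
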